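# Five Slow Features Suffice for Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Slow feature analysis* (SFA) constructs basis functions for *reinforcement learning* from a training sequence without rewards. Existing theory judges these functions by their value approximation error, whereas navigation experiments ask whether a greedy policy reaches its goal. This article determines how many slow features navigation requires when the sampling policy can be chosen. For an agent on a connected undirected graph with $n$ states, we construct one sampling policy for which at most *five* of the slowest features suffice for all goals: each goal is reached from every state by greedy ascent on a linear combination of them. The only exceptions are the graphs in which one state touches all edges but at most one. These need at least $n-5$ features under every sampling policy. The number five is optimal, and the uniform random policy can need more than $n/4$ features even on a binary tree. The construction can be given either polynomially bounded weights and margins, or trajectories whose length is linear in the diameter.

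**Keywords:** reinforcement learning, slow feature analysis, importance sampling, navigation, graph Laplacian, greedy routing

## 1. Introduction

Linear *reinforcement learning* (RL) selects actions by comparing linear combinations of basis functions. *Proto-value functions* (Mahadevan and Maggioni, 2007) and *slow feature analysis* (SFA, Wiskott and Sejnowski, 2002) obtain such functions as low eigenvectors of a Laplacian. They do not depend on the reward, so one basis can serve all tasks in an environment.

Böhmer et al. (2013) analyze SFA for this purpose and test it on robot navigation. Their theorems concern the error of value estimates. Their navigation experiments instead count the trajectories that reach the goal, and failed trajectories typically get stuck. They also find that reweighting the training transitions by hand greatly improves small feature sets, and they ask which sampling policy and state distribution are best. These observations suggest a question: *how many slow features does an agent need to reach every goal, if the sampling is chosen as well as possible?*

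### 1.1 Approximation Spaces

Recent guarantees for Laplacian features bound a value error in terms of the spectrum (Giorgi et al., 2026; Chandrasekar and Machado, 2026). Other work characterizes optimal features for the values of all policies (Bellemare et al., 2019) or for strongly regularized control (Ollivier, 2025). None of these results gives a number of features, independent of the environment, that rules out traps.

Slow features have been used for navigation by Metka et al. (2017) and Richthofer and Wiskott (2018). Escalante-B. and Wiskott (2016) design training graphs with prescribed slow features, but may connect arbitrary pairs of samples. A sampling policy can only weight transitions that exist.

### 1.2 Greedy Routing

If the features need not be slow, three suffice for every graph. This follows from the greedy embedding of Kleinberg (2007), since hyperbolic distance to a goal is monotone in a linear form of three coordinates. Steinerberger (2020) navigates with a single eigenvector, but needs a new eigenproblem for every goal.

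The closest result on goal-independent eigenvectors can be read off from Lovász (2001) and Izmestiev (2010). The coordinates of a convex $d$-polytope are the $d$ slowest features of a weighting of its graph, and linear functions on a polytope have no spurious local maxima. Polytopes were used for routing by Papadimitriou and Ratajczak (2005). We know of no earlier bound independent of the number of states for general graphs, or even for trees.

Our construction borrows the nested intervals of *interval routing* (Santoro and Khatib, 1985). The lower bounds count sign changes, as in classical oscillation theory (Gantmacher and Krein, 2002).

### 1.3 Contributions

1. Every connected graph outside an explicit family of *near-stars* can be navigated with at most five slow features (Theorem 7).
2. A tree with 16 states already needs five, and near-stars need at least $n-5$, whatever the sampling policy (Theorem 9).
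3. The choice of policy is essential. Uniform sampling can need $(n+1)/4$ features (Proposition 10), although every policy leads to within a distance of the goal that its spectrum controls (Proposition 11).

Section 2 fixes the model, Section 3 describes the construction and Section 4 states the results. Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Slow Features on Graphs

The environment is a connected undirected graph $G=(\mathcal X,E)$ with $n\ge2$ states and diameter $D$. In each step the agent waits or moves to a neighbor.

### 2.1 Sampling Policies and Weightings

A *weighting* consists of *masses* $m_x>0$ on the states and *conductances* $c_{xy}\ge0$ on the edges, such that the edges of positive conductance connect all states. Its Laplacian

$$Lf(x):=\frac1{m_x}\sum_{y}c_{xy}\big(f(x)-f(y)\big)$$

is self-adjoint for $\langle f,h\rangle:=\sum_xm_xf(x)h(x)$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ be its eigenvalues and $\phi_0,\dots,\phi_{n-1}$ its orthonormal eigenfunctions.

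An ergodic policy $\pi$ with steady state distribution $\xi$ induces the weighting

$$m=\xi,\qquad c_{xy}=\tfrac12\big(\xi_x\pi(y|x)+\xi_y\pi(x|y)\big).$$

The slowness of $f$ on an infinite training sequence is then $2\langle f,Lf\rangle$, so SFA extracts $\phi_1,\phi_2,\dots$ (Böhmer et al., 2013, Lemma 5). Importance weights also induce a weighting. Conversely, every weighting has the same eigenspaces as the policy that moves from $x$ to $y$ with probability proportional to $c_{xy}/m_x$, using one small constant of proportionality, and otherwise waits. Choosing a sampling policy is therefore the same as choosing a weighting.

We write $\mathcal F_p:=\operatorname{span}\{\phi_1,\dots,\phi_p\}$ whenever this space is well defined, that is, when $\lambda_p<\lambda_{p+1}$ or $p=n-1$.

### 2.2 Navigation

**Definition 1** *A function $f$ "leads to" $g\in\mathcal X$ if every state $x\ne g$ has a neighbor $y$ with $f(y)>f(x)$. Its margin is*

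$$\min_{x\ne g}\ \max_{y\sim x}\ \big(f(y)-f(x)\big)/\|f\|_\infty .$$

*A space "navigates" if it contains, for every $g$, a function that leads to $g$. We write $p(G)$ for the least $p$ such that $\mathcal F_p$ navigates for some weighting of $G$.*

The *greedy policy* of $f$ picks an action whose successor has the largest value. If $f$ leads to $g$, this policy reaches $g$ from every state and stays there. Note that the weighting is fixed before the goal is known.

### 2.3 Flows

Consider a weighted tree and a zero-mean function $h$. Deleting an edge $xy$ leaves two components. The *flow* from $x$ to $y$ is

$$S_{xy}(h):=\sum_{w\text{ in the component of }y}m_wh(w)=-S_{yx}(h).$$

The flows are linear coordinates for $h$. With the *resistance* $r_{xy}:=1/c_{xy}$,

$$m_yh(y)=\sum_{x\sim y}S_{xy}(h),\qquad f(y)-f(x)=r_{xy}\,S_{xy}(Lf).\tag{1}$$

We say that $h$ *points to* $g$ if the flow toward $g$ is positive on every edge. As $L$ maps $\mathcal F_p$ onto itself, $\mathcal F_p$ navigates if for every state it contains a function pointing to that state.

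## 3. Sampling Policy Construction

We put weight on a spanning tree only. A small part of this tree generates the slow features. The remaining states are too light to disturb them, and their weights determine how the features extend.

### 3.1 Signals

Attach to a state $u$ a leaf of vanishing mass $\epsilon$ and conductance $\epsilon z$. An eigenfunction with eigenvalue $\lambda<z$ extends to this leaf with the value $\phi(u)z/(z-\lambda)$. A combination $h$ of such eigenfunctions thus extends with the value

$$R_u(h;z):=z\,\big[(z-L)^{-1}h\big](u),$$

which we call the *signal* of $h$ at $u$.

**Definition 2** *Given a frequency $z_u$, a zero-mean function $h$ is "quiet" at $u$ if $R_u(h;z_u)<0$. It is "tuned" to $u$ if*

$$h(u)>0,\qquad R_u(h;z_u)=\partial_zR_u(h;z_u)=0,\qquad \partial_z^2R_u(h;z_u)<0 .$$

A quiet function sends the agent away from all leaves with frequencies near $z_u$. A tuned function can be perturbed to single out any one of them.

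### 3.2 Cores

We use three small trees, called *cores*, with distinguished vertices called *ports*.

- $\mathsf H$ has five edges. Its ports $a$ and $b$ are adjacent, and each carries two leaves.
- $\mathsf P_{2,2}$ has four edges. Two paths of length two start at its port $o$.
- $\mathsf P_{3,1}$ has four edges. Paths of lengths three and one start at its port $o$.

**Definition 3** *A "skeleton" is obtained by subdividing the edges of a core. An "expansion" is obtained from a skeleton by attaching arbitrary trees at the ports and, for $\mathsf H$, at the vertices between $a$ and $b$. The vertices attached at a port form its "forest". Those attached between $a$ and $b$ belong to the forest of $a$.*

We call $G$ a *near-star* if deleting some state leaves at most one edge. The near-stars are the stars, the stars with one edge subdivided once, and the stars with one added edge.

**Lemma 4** *If $n\ge7$ and $G$ is not a near-star, then some spanning tree of radius at most $D+1$ is an expansion of a core.*

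**Proof** See Appendix A. ■

**Lemma 5** *Each core has a weighting, and a frequency $z_u$ above all its eigenvalues for each port $u$, with the following properties.*

1. *For every vertex $v$, some function points to $v$ and is quiet at all ports.*
2. *For every port $u$, some function $h_u$ is tuned to $u$ and quiet at the other port, if there is one. It points to $u$, except that $S_{ab}(h_a)=0$.*
3. *The functionals $R_u(\cdot\,;z_u)$ and $\partial_zR_u(\cdot\,;z_u)$ on zero-mean functions are linearly independent. For $u=a$ they are independent together with $S_{ab}$.*

**Proof** See Appendix A. ■

We fix these data once and for all, and set $\beta_u:=-\frac12\partial_z^2R_u(h_u;z_u)>0$.

### 3.3 Weighting an Expansion

For an expansion with $n$ vertices, let $\eta:=\theta n^{-6}$ and $\epsilon:=\eta^4$, where $\theta>0$ is a small absolute constant. Some edges will be declared *short*. They may have any resistance in $(0,\epsilon]$.

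**i. Skeleton.** Start from the weighting of the core. Write each core edge as $uv$ with $u$ not a leaf, taking $u=a$ for $ab$. Let it be subdivided into $u=x_0,x_1,\dots,x_k,x_{k+1}=v$. Move mass $\eta$ from $u$ to each of $x_1,\dots,x_k$. The edge $x_kv$ keeps the conductance of $uv$, and the other edges are short.

**ii. Forest leaves.** Number the leaves in the forest of port $u$ by $1,2,\dots$ in depth-first order. Leaf $i$ has mass $\epsilon$, and its edge has conductance $\epsilon(z_u+\eta i)$.

**iii. Other forest vertices.** The edges from these vertices to their parents are short. For a forest vertex $v$, let $T_v$ consist of $v$ and its descendants, and let $k_v$ be the number of leaves in $T_v$. Put

$$\rho:=\frac1{4n},\qquad \rho_v:=\frac{k_v-1}2+|T_v|\rho,\qquad M_v:=k_v\Big(\rho_v^2-\rho^2+\frac{k_v^2-1}{12}\Big).\tag{2}$$

Choose the masses so that the non-leaf vertices of each $T_v$ have total mass $\epsilon\eta^2M_v\beta_u/h_u(u)$.

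Step iii assigns positive masses. Indeed, $M_v=0$ at leaves. For any other $v$, with children $w$, we have $k_v=\sum_wk_w$ and $\rho_v\ge\rho_w+\rho$. Hence $M_v-\sum_wM_w\ge\rho^2$.

## 4. Theoretical Analysis

### 4.1 Five Features Suffice

The masses in (2) turn the flow into $T_v$ into a test of whether a number, the *address* of the goal, lies in an interval of radius $\rho_v$.

**Lemma 6** *Weight an expansion with $n\ge7$ vertices as in Section 3.3, and let $p$ be the number of edges of its core. There is an absolute constant $C$ such that, for every choice of the short resistances, $\lambda_{p+1}\ge(1+1/C)\lambda_p$. Moreover, for every vertex $g$ some $h\in\mathcal F_p$ points to $g$, with all flows toward $g$ in $[n^{-C},C]$.*

**Proof** See Appendix A. ■

**Theorem 7** *If $G$ is not a near-star, then $p(G)\le5$. For $n\ge7$, a navigating space $\mathcal F_p$ with $p\le5$, and its functions leading to the goals, can be chosen to have either one of the following properties, where $C$ is an absolute constant.*

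*(a) All masses and nonzero conductances lie in $[n^{-C},n^C]$, all margins are at least $n^{-C}$, and $\lambda_{p+1}\ge(1+1/C)\lambda_p$.*

*(b) Every greedy trajectory in $G$ reaches its goal within $6D+12$ moves.*

**Proof** See Appendix A. ■

Part (a) shows that the result does not rely on exponential precision. The bound in (b) is optimal up to a constant factor, since some goal requires $D$ moves. Navigation survives small perturbations of the weighting, so the edges outside the spanning tree may be given positive conductance as well.

### 4.2 Lower Bounds

For a state $o$, let $L^o$ be $L$ without the row and column of $o$. Call a weighting *generic* if all conductances are positive and, for every $o$, the matrices $L$ and $L^o$ share no eigenvalue. Generic weightings are dense (Lemma 12). By Cauchy interlacing, the eigenvalues $\kappa_i$ of $L^o$ then satisfy

$$0<\kappa_1<\lambda_1<\kappa_2<\lambda_2<\dots<\kappa_{n-1}<\lambda_{n-1}.\tag{3}$$

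The matrix $L^o$ is block diagonal, so each $\kappa_i$ belongs to one component of $G-o$. We call $\kappa_i$ *principal* if it is the smallest eigenvalue of its component.

**Lemma 8** *In a generic weighting, let $f\in\mathcal F_p$ lead to a leaf $g$ with neighbor $o$. There is a polynomial $q$ of degree at most $p-1$ such that $q(z)/\prod_{j=1}^p(z-\lambda_j)$ is positive at the eigenvalue of the component $\{g\}$ and negative at all other principal eigenvalues of $L^o$.*

**Proof** See Appendix A. ■

The denominator alternates in sign along the first $p+1$ of the $\kappa_i$. In a star, this forces more zeros than $q$ can have.

**Theorem 9** *(a) Every near-star has $n-5\le p(G)\le n-1$.*

*(b) If $G$ consists of two adjacent states with at least seven leaves attached to each, then $p(G)=5$.*

**Proof** See Appendix A. ■

### 4.3 Unmodified Sampling

**Proposition 10** *Let $G$ be a complete binary tree with $n\ge7$, sampled by choosing uniformly among the available actions. If $\mathcal F_p$ navigates, then $p\ge(n+1)/4$.*

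**Proof** See Appendix A. ■

Reaching a goal *area*, as in the experiments of Böhmer et al. (2013), is easier than reaching a goal state. The next bound adapts the Chebyshev argument of Chung et al. (1994).

**Proposition 11** *Take any ergodic sampling policy, any $\mathcal F_p$ with $p<n-1$, and any goal $g$. There is an $f\in\mathcal F_p$ whose greedy policy, from every start, reaches a state within distance*

$$k:=\Big\lceil\log\big(4/\min_x\xi_x\big)\big/\sqrt{2\lambda_{p+1}}\,\Big\rceil$$

*of $g$.*

**Proof** See Appendix A. ■

## 5. Discussion

### 5.1 Scope of the Results

Theorem 7 concerns what slow features can represent. The sampling policy is designed from the graph, and the exponent in part (a) is large. The functions that lead to the goals need not approximate value functions. Their coefficients can be found by linear programming, with one inequality per tree edge, but we do not claim that least-squares policy iteration finds them. Actions are evaluated by the features of their successors, whereas Böhmer et al. (2013) learn one weight vector per action.

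The assumption that moves can be undone cannot simply be dropped. On a directed cycle with a waiting action, suppose that $f_g$ leads to $g$ for each $g$. The matrix $\big(f_g(x+1)-f_g(x)\big)_{g,x}$ has positive off-diagonal entries and zero row sums, so its rank is $n-1$. Even unconstrained features then need dimension $n-1$.

### 5.2 Open Questions

Our construction changes both the transition weights and the state distribution. We do not know how many features are needed when the latter is prescribed. It is also open whether both parts of Theorem 7 can hold for the same weighting.

## 6. Summary

With a suitable sampling policy, the number of slow features needed for navigation does not grow with the environment. Five suffice on every connected graph other than the near-stars, and four do not always suffice. Near-stars need almost all features, and uniform sampling can need a constant fraction of them even when every state has at most three neighbors.

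## Appendix A. Proofs of Sections 3 and 4

**Proof of Lemma 4** Let $T$ be a breadth-first tree. Its radius is at most $D$.

If $T$ has at least two vertices of degree three or more, choose two of them, $a$ and $b$, at maximal distance. The branches at $a$ that avoid $b$ are paths, and there are at least two. The same holds at $b$, so $T$ is an expansion of $\mathsf H$.

Otherwise $T$ consists of at least two paths starting at a vertex $o$. If $T-o$ has at least two edges, then two of these paths have length at least two, or one has length at least three. Thus $T$ is an expansion of $\mathsf P_{2,2}$ or $\mathsf P_{3,1}$.

In the remaining case, $o$ is adjacent in $T$ to all other states except at most one, say $x$. As $G$ is not a near-star, we can choose two edges of $G-o$, including the edge of $T-o$ if there is one. They form one or two paths. Join $o$ to one end of each, avoiding $x$, and to all states outside these paths. The resulting spanning tree has radius two and falls under the previous case. ■

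**Proof of Lemma 5** We use the flows as coordinates of $h$ and verify the properties for limits of rescaled signals. In each limit below, the first two derivatives in $z$ converge as well. This suffices: strict inequalities and linear independence persist near the limit, and by property 3 a small correction of $h_u$ restores the equalities in property 2.

The condition $h_u(u)>0$ follows from the signs of the flows and (1). For ports, property 1 follows from properties 2 and 3 by a small perturbation. Throughout, let

$$y:=(z-L)^{-1}h,\qquad \chi(z):=(z-1)(z-2)(z-3)(z-4).$$

*The core $\mathsf H$.* Let $m_a=m_b=1$ and $c_{ab}=(N^2-N)/2$. Attach leaves $1,3$ to $a$ and leaves $2,4$ to $b$. Leaf $j$ has mass $\mu$ and conductance $\mu\kappa_j$, where $\kappa_j:=N^2+j$. As $\mu\to0$, the nonzero eigenvalues tend to $N^2-N,\kappa_1,\dots,\kappa_4$. Set $z_a:=N^2+5$ and $z_b:=N^2+7$.

Let $A_j:=-\mu h(j)$ be the flow out of leaf $j$, and let $B:=S_{ab}(h)$. Write $(z-L)y=h$ in the unknowns $y(a),y(b),\mu y(j)$. This system remains invertible at $\mu=0$ for $z>\kappa_4$. In that limit $\mu y(j)=-A_j/(z-\kappa_j)$, and

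$$zy(a)-c_{ab}\big(y(a)-y(b)\big)=-B+z\sum_{j=1,3}\frac{A_j}{z-\kappa_j},$$

$$zy(b)-c_{ab}\big(y(b)-y(a)\big)=B+z\sum_{j=2,4}\frac{A_j}{z-\kappa_j}.$$

Put $z=N^2+\zeta$. Adding and subtracting these equations gives $y(a)+y(b)=O(1)$ and $y(a)-y(b)=NW(\zeta)+O(1)$ as $N\to\infty$, where

$$W(\zeta):=\sum_{j=1}^4\frac{(-1)^{j+1}A_j}{\zeta-j}=\frac{q(\zeta)}{\chi(\zeta)},\qquad A_j=-\frac{q(j)}{|\chi'(j)|}.$$

Hence $2R_a/N^3\to W$ and $2R_b/N^3\to-W$, locally uniformly on $\operatorname{Re}\zeta>4$.

The number $B$ and the polynomial $q$ of degree at most three can be chosen freely, which proves property 3. The flow out of leaf $j$ is positive exactly when $q(j)<0$. Quietness means $q(5)<0$ at $a$ and $q(7)>0$ at $b$. The following choices give the other properties.

| Function | $q(\zeta)$ | $B$ |
|---|---|---|
| $h_a$ | $(\zeta-5)^2(\zeta-6)$ | $0$ |
| $h_b$ | $(\zeta-7)^2(\zeta-6)$ | $1$ |
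| pointing to leaf $j$ | $\big((\zeta-j)^2-\frac14\big)(\zeta-6)$ | $(-1)^j$ |

It remains to take $N$ large and then $\mu$ small.

*The path cores.* Root the core at $o$. Give a vertex $v$ of depth $d$ the mass $\mu^d$, and give the edge to its parent the conductance $\kappa_vm_v$. Listed from the port outward, the rates $\kappa_v$ are $(1,2)$ and $(3,4)$ for $\mathsf P_{2,2}$, and $(4,2,1)$ and $(3)$ for $\mathsf P_{3,1}$. As $\mu\to0$, the matrix $L$ becomes triangular with eigenvalues $0,1,2,3,4$.

Let $A_v$ and $Y_v$ be the flows of $h$ and $y$ from $v$ to its parent. Sum $(z-L)y=h$, weighted by mass, over $v$ and its descendants. In the limit this gives

$$(z-\kappa_v)Y_v+\kappa_vY_w=A_v,$$

where $w$ is the child of $v$, and $Y_w:=0$ if there is none. By (1), $y(o)$ is the sum of the two flows of $y$ into $o$. A path $v_1,v_2,v_3$ therefore contributes

$$\frac{A_{v_1}}{z-\kappa_{v_1}}-\frac{\kappa_{v_1}A_{v_2}}{(z-\kappa_{v_1})(z-\kappa_{v_2})}+\frac{\kappa_{v_1}\kappa_{v_2}A_{v_3}}{(z-\kappa_{v_1})(z-\kappa_{v_2})(z-\kappa_{v_3})}$$

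to $y(o)$, and a shorter path contributes the initial terms. The rates are distinct, so $y(o)=q(z)/\chi(z)$ defines a bijection between flows and polynomials $q$ of degree at most three. This proves property 3.

For property 2, take $z_o:=4+\tau$ and $q(z):=(z-4-\tau)^2(z-4-2\tau)$ with small $\tau>0$. At $\tau=0$, comparing residues gives the two representations

$$\begin{aligned}\frac{q(z)}{\chi(z)}&=\frac{1/2}{z-1}-\frac4{(z-1)(z-2)}+\frac{1/2}{z-3}-\frac0{(z-3)(z-4)}\\&=\frac{1/2}{z-4}-\frac{11/2}{(z-4)(z-2)}+\frac{27/2}{(z-4)(z-2)(z-1)}+\frac{1/2}{z-3}.\end{aligned}$$

For general $\tau$, the numerator shown as $0$ equals $-q(4)/6=\tau^3/3$. All flows thus point to $o$ for small $\tau>0$.

Finally, for $v\ne o$, choose flows that point to $v$ and make the one on the first edge from $o$ toward $v$ very large. Its contribution to $y(o)$ at $z_o$ is negative, so the function is quiet. ■

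**Proof of Lemma 6** Implied constants depend only on the fixed cores. We first identify $\mathcal F_p$ up to a small error, then choose a function for each goal.

*Step 1: the slow features.* Extend a zero-mean function $h$ on the core to a function $\bar h$ on the expansion as follows:

- On the subdivision vertices of $uv$, it equals $h(u)$.
- On non-leaf vertices in the forest of port $u$, it equals $h(u)$.
- On leaf $i$ of that forest, it equals $R_u(h;z_u+\eta i)$.

We claim that for bounded $h$, some element of $\mathcal F_p$ is within $O(n\eta^3)$ of $\bar h$ in the supremum norm.

Root the tree at a port. Write $v\preceq x$ if $v$ is a non-root vertex on the path from the root to $x$, and let $r_v$ be the resistance of the edge above $v$. Let $\Pi$ subtract the mean, and define

$$\Gamma:=\Pi K\Pi,\qquad K_{xw}:=\sum_{v\preceq x,\ v\preceq w}r_vm_w .$$

By (1), $\Gamma$ inverts $L$ on zero-mean functions.

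Let $\Gamma_0$ be its limit as $\epsilon\to0$ with $\eta$ fixed. The only large resistances belong to forest leaves, where $r_vm_v=1/(z_u+\eta i)$ does not depend on $\epsilon$. Thus $\|\Gamma_0\|_\infty=O(1)$ and $\|\Gamma-\Gamma_0\|_\infty=O(n\epsilon)$.

The matrix $\Gamma_0$ is block triangular.

- Its skeleton block is self-adjoint for the skeleton masses. Its range consists of the zero-mean functions that are constant across short edges, and on these it acts as the inverse Laplacian of the core.
- Its forest block is diagonal, with entries $1/(z_u+\eta i)$ at leaves and $0$ elsewhere.

Every $z_u$ exceeds the eigenvalues of the core. The $p$ largest eigenvalues of $\Gamma_0$ are therefore the inverses of the nonzero core eigenvalues, and a constant gap separates them from the rest. For such an eigenvalue $1/\lambda$, the eigenvalue equation at leaf $i$ reads

$$\frac{\phi(i)}\lambda=\frac{\phi(u)}\lambda+\frac{\phi(i)}{z_u+\eta i}.$$

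At a non-leaf forest vertex it gives the value $\phi(u)$. The leading invariant subspace of $\Gamma_0$ thus consists exactly of the functions $\bar h$.

Skeleton masses are at least $\eta$. At any fixed distance from the spectrum, the block structure therefore bounds the resolvent of $\Gamma_0$ by $O(\eta^{-1/2})$ in the supremum norm. By a Neumann series, the resolvent of $\Gamma$ exists there and differs from it by $O(n\epsilon/\eta)=O(n\eta^3)$. Integration around the $p$ leading eigenvalues shows that the two spectral projections differ by $O(n\eta^3)$ and have equal rank. This proves the claim and the asserted gap.

Consequently, the element of $\mathcal F_p$ associated with $h$ has the following flows. Along a subdivided edge $uv$, the flow from $x_i$ to $x_{i+1}$ is

$$S_{uv}(h)+(k-i)\eta\,h(u)+O(n\eta^3).\tag{4}$$

The flow into a subtree $T_v$ in the forest of $u$ is $\epsilon J_v$, where

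$$J_v=\sum_{\text{leaves }i\in T_v}R_u(h;z_u+\eta i)+\eta^2M_v\beta_u\frac{h(u)}{h_u(u)}+O(n^2\eta^3).\tag{5}$$

Note that $M_v=O(n^3)$. If $h$ is within $O(n\eta)$ of a fixed function that is quiet at $u$, then every such $J_v$ is below a negative constant. All flows in this forest then run toward the skeleton.

*Step 2: goals in the skeleton.* For a core vertex, use Lemma 5(1) together with (4) and (5).

Let the goal be a subdivision vertex $x_j$ of $uv$. Lemma 5(1) gives quiet functions pointing to $u$ and to $v$. Their flows agree in sign except on $uv$. Some convex combination $h^0$ is therefore quiet at all ports, has $S_{uv}(h^0)=0$, and has all other flows directed toward $uv$. Since $u$ is not a leaf, (1) gives $h^0(u)>0$.

Choose $h=h^0+O(n\eta)$ with

$$S_{uv}(h)=-\big(k-j+\tfrac12\big)\eta\,h^0(u).\tag{6}$$

Then (4) becomes $\big(j-i-\frac12\big)\eta\,h^0(u)+O(n^2\eta^2)$, which is positive for $i<j$ and negative for $i\ge j$. The flows elsewhere keep their directions, so all flows point to $x_j$.

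*Step 3: goals in a forest.* Let $g$ lie in the forest of port $u$. The leaves of each $T_v$ carry consecutive numbers. Let $\ell_v$ be their mean and set $I_v:=(\ell_v-\rho_v,\ell_v+\rho_v)$. This is the range of those numbers, extended on both sides by $|T_v|\rho\le\frac14$.

The address $s:=\ell_g+\rho_g-\rho/2$ therefore lies in $I_v$ exactly when $g\in T_v$. It has distance at least $\rho/2$ from every endpoint, so

$$\big|\rho_v^2-(s-\ell_v)^2\big|\ge\rho^2/2 .\tag{7}$$

By Lemma 5(3), there is a function $h=h_u+O(n\eta)$ with

$$R_u(h;z_u)=\beta_u\eta^2(\rho^2-s^2),\qquad \partial_zR_u(h;z_u)=2\beta_u\eta s .$$

If $u=a$, let $x_j$ with $0\le j\le k$ be the vertex of the subdivided edge $ab$ from which $g$ descends. In this case we also impose (6) on $ab$, with $h^0=h_a$, as Lemma 5(3) permits. In all cases the skeleton flows point to the skeleton vertex from which $g$ descends. The other port, if any, remains quiet.

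Taylor's formula gives

$$R_u(h;z_u+\eta i)=\beta_u\eta^2\big(\rho^2-(i-s)^2\big)+O(n^3\eta^3).$$

Over the leaves of $T_v$, the sum of $(i-s)^2$ equals $k_v\big((s-\ell_v)^2+(k_v^2-1)/12\big)$. Substituting this and (2) into (5) yields

$$J_v=\beta_u\eta^2k_v\big(\rho_v^2-(s-\ell_v)^2\big)+O(n^4\eta^3).$$

The error is $O(\theta\eta^2n^{-2})$. For small $\theta$, it is at most half the main term in absolute value, by (7). Hence the flow into $T_v$ is positive exactly when $g\in T_v$, and all flows point to $g$.

In Steps 2 and 3, every flow toward the goal is $O(1)$ and at least a constant multiple of $\epsilon\eta^2n^{-2}$. ■

**Proof of Theorem 7** If $n\le6$, use $\mathcal F_{n-1}$, which contains the negative distance to any goal up to an additive constant.

Otherwise, weight the tree of Lemma 4 as in Section 3.3 and give the other edges conductance zero. For a goal $g$, take $h$ from Lemma 6 and let $f\in\mathcal F_p$ solve $Lf=h$. By (1), $f$ increases along every tree edge toward $g$. Thus $p(G)\le5$.

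(a) Give every short edge resistance $\epsilon$. All masses, resistances and flows toward $g$ then lie between fixed powers of $n$. By (1), so do the increments of $f$ along the tree. Since $f$ has zero mean, $\|f\|_\infty$ is at most their sum. This bounds the margin from below.

(b) Root the tree at its center, so that its depth is $d^*\le D+1$. Give a short edge whose lower end has depth $d$ the resistance $\delta^{d^*+1-d}$, with $\delta>0$ small. The bounds on the flows in Lemma 6 do not depend on $\delta$.

The short edges divide the non-leaf vertices into at most three connected *clusters*, one for each non-leaf vertex of the core. Fix a cluster. Its *trunk* is the path from its highest vertex to its vertex nearest $g$ in the tree.

If a cluster vertex $x$ of depth $d$ is off the trunk, then $f$ increases from $x$ to its parent. For small $\delta$, this increase exceeds the total variation of $f$ over the cluster at depths below $d$. Thus $f(x)$ is smaller than the value at every cluster vertex of smaller depth.

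A greedy move from $x$ reaches at least the value of its parent, and later values only increase. A trajectory therefore visits at most one off-trunk vertex of the cluster per depth, even though it may use edges outside the tree. Including the trunk, it visits at most $2d^*+1$ vertices of the cluster.

Finally, no leaf edge is short. For small $\delta$, every leaf other than $g$ has a smaller value than all vertices of the cluster to which it is attached. By the same argument, at most one such leaf is visited per cluster. The number of moves is at most $3(2d^*+2)\le6D+12$. ■

**Proof of Lemma 8** Write $f=\sum_{j=1}^pw_j\phi_j$. Let $\kappa$ be principal. By the Perron–Frobenius theorem, it has an eigenfunction $\psi$ that is positive on its component and zero elsewhere. As $\phi_j-\phi_j(o)$ vanishes at $o$, self-adjointness gives

$$\kappa\,\langle\psi,\phi_j-\phi_j(o)\rangle=\big\langle\psi,L\big(\phi_j-\phi_j(o)\big)\big\rangle=\lambda_j\langle\psi,\phi_j\rangle .$$

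Solving for the left inner product and summing over $j$ yields

$$\frac{\langle\psi,f-f(o)\rangle}{\langle\psi,1\rangle}=\sum_{j=1}^p\frac{w_j\lambda_j\phi_j(o)}{\kappa-\lambda_j}.$$

The right side is a rational function of $\kappa$ of the required form. Every state has a strictly ascending path to $g$, and from outside $\{g,o\}$ this path passes through $o$. Thus $f(g)>f(o)$, while $f<f(o)$ on every other component of $G-o$. This gives the signs. ■

**Proof of Theorem 9** The space $\mathcal F_p$ depends continuously on the weighting wherever it is defined, and leading to a goal is an open condition. By Lemma 12 we may assume that the weighting is generic.

(a) The upper bound holds for every graph. Suppose that $\mathcal F_p$ navigates with $p\le n-6$, and let $G-o$ have at most one edge. At most two of the $\kappa_i$ belong to a component that is not a single leaf, and at most one is not principal. Choose $i\in\{n-4,n-3,n-2\}$ that belongs to a single leaf, and apply Lemma 8 with this leaf as the goal.

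Since $i\ge p+2$, the $p+3$ points

$$\kappa_1,\dots,\kappa_{p+1},\kappa_i,\kappa_{i+1}$$

are increasing. If all were principal, then $q$ would alternate in sign along them, by (3). Discarding one point removes at most two of these $p+2$ sign changes. Hence $q$ has at least $p$ zeros, although it is nonzero and has degree at most $p-1$.

(b) Theorem 7 gives $p(G)\le5$. Suppose that $\mathcal F_p$ navigates for some $p\le4$. By (3), $\mathcal F_4$ is defined, and it navigates too. Let $a,b$ be the two centers. Let $A$ consist of $a$ and its leaves, and $B$ of $b$ and its leaves.

Take $o=a$. Only four of the $\kappa_i$ lie below $\lambda_4$, so three leaves of $a$ have eigenvalues $\lambda_4<\kappa'<\kappa''<\kappa'''$. Apply Lemma 8 to the middle one. The eigenvalue $\kappa_1$ is principal. If $\kappa_2$ were principal too, then $q$ would have the signs $-,+,-,+,-$ at $\kappa_1,\kappa_2,\kappa',\kappa'',\kappa'''$. This is impossible for degree at most three.

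So $\kappa_2$ is not principal, and $\kappa_1,\kappa_2$ both belong to $B$. Their eigenfunctions span a two-dimensional space $V_B$, supported in $B$, on which the Rayleigh quotient of $L$ is below $\lambda_2$. Taking $o=b$ gives such a space $V_A$ supported in $A$.

Choose a nonzero $f\in V_A$ with $f(a)=0$. No edge joins its support to $B$, so both $f$ and $Lf$ are orthogonal to $V_B$. The Rayleigh quotient is therefore below $\lambda_2$ on the three-dimensional span of $f$ and $V_B$. This contradicts the min-max principle, since $\lambda_2$ is the third smallest eigenvalue. ■

**Proof of Proposition 10** A walk on a tree is reversible, so $L$ is the identity minus its transition matrix. Let $\kappa$ be the probability of moving from a leaf to its parent. At a leaf $x$, an eigenfunction satisfies

$$(\kappa-\lambda)\phi(x)=\kappa\,\phi(\text{parent of }x).$$

If $\lambda_p<\kappa$, all functions in $\mathcal F_p$ agree on sibling leaves, so none leads to a leaf. Hence $\lambda_p\ge\kappa$.

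There are $(n+1)/4-1$ vertices with two non-leaf children. For each such vertex $o$, take the principal eigenfunction of $L^o$ on one child subtree and subtract its mirror image on the other. This is an eigenfunction of $L$. Its eigenvalue is below $\kappa$, because the indicator of a leaf has Rayleigh quotient $\kappa$ and is not the principal eigenfunction. These functions are mutually orthogonal, by symmetry or by disjoint support. At least $(n+1)/4-1$ nonzero eigenvalues thus lie below $\kappa$, and the claim follows. ■

**Proof of Proposition 11** The spectrum lies in $[0,2]$. A rescaled Chebyshev polynomial $Q$ of degree at most $k$ has $Q(0)=1$ and $|Q|\le2\exp(-k\sqrt{2\lambda_{p+1}})$ on $[\lambda_{p+1},2]$. Set

$$f:=\sum_{i=1}^p\lambda_i^{-1}Q(\lambda_i)\phi_i(g)\,\phi_i .$$

If $x$ is farther than $k$ from $g$, then $Q(L)_{xg}=0$, that is, $\sum_{i\ge0}Q(\lambda_i)\phi_i(g)\phi_i(x)=0$. Using $\sum_i\phi_i(x)^2=1/\xi_x$ and the Cauchy–Schwarz inequality,

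$$Lf(x)=-1-\sum_{i>p}Q(\lambda_i)\phi_i(g)\phi_i(x)\le-\tfrac12 .$$

So $x$ has a neighbor of larger value, and greedy ascent cannot stop at $x$. ■

**Lemma 12** *Generic weightings are dense among all weightings of $G$.*

**Proof** Fix $o$. The resultant of the characteristic polynomials of $L$ and $L^o$ is a polynomial in the $c_{xy}$ and $1/m_x$. It suffices to find one point at which it is nonzero.

Use unit masses and grow a spanning tree from $o$, one leaf at a time. Suppose that the two spectra are disjoint for the current tree with $k$ vertices, as they are for $k=1$. Attach the next leaf with a small conductance $c$. The old eigenvalues move continuously, and $L$ keeps its eigenvalue $0$. By first-order perturbation, the new eigenvalue is $(1+1/k)c+O(c^2)$ for $L$ and $c+O(c^2)$ for $L^o$. The spectra thus remain disjoint for small $c>0$. ■
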